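# THE DOMINATING DISCOUNT AS A CRITERION FOR PERSISTENT UNIQUENESS IN A CLASS OF NONCONCAVE OPTIMAL CONTROL PROBLEMS WITH INFINITE TIME HORIZONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study autonomous discounted problems with bounded states, smooth control-affine dynamics, and a smooth utility that is strongly concave in the control. We work near a compact trapping region where optimal controls are interior and the linearized system is controllable. No concavity in the state is assumed. We prove that the optimal control is unique for all nearby initial states, and stays unique under all $C^2$-small state-dependent perturbations of the utility, if and only if the value function is of class $C^2$ there and the discount rate exceeds twice the maximal Lyapunov exponent of the optimal flow. Both properties are equivalent to a quadratic value-loss inequality. If the maximum principle with a bounded current-value adjoint variable has exactly one solution for each initial state, the same criterion decides whether this property persists. A turnpike estimate and the exponential convergence of unpenalized finite-horizon approximations follow.

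**Key words.** optimal control, infinite horizon, maximum principle, transversality conditions, dominating discount, Skiba points, Lyapunov exponents

**AMS subject classifications.** 49K15, 49K40, 37D10, 91B62

**1. Introduction.** Consider the following problem (P):

$$\dot x(t)=f(x(t),u(t))=f_0(x(t))+B(x(t))u(t),\qquad u(t)\in U,\qquad x(0)=x_0\in G; \tag{1.1}$$

$$\text{maximize } J(x,u)=\int_0^\infty e^{-\rho t}g(x(t),u(t))\,dt. \tag{1.2}$$

Here $\rho>0$, the set $U\subset\mathbb R^m$ is convex and compact, and $G\subset\mathbb R^n$ is open and bounded. Controls are measurable and are identified when they agree almost everywhere. We write $|\cdot|$ for Euclidean and operator norms and $*$ for transposition. Fix a nonempty compact set $K\subset G$. The following assumptions are in force throughout.

(A1) The functions $f_0$, $B$, $g$ are defined everywhere and are of class $C^\infty$. The matrix $g_{uu}$ is negative definite on $\mathbb R^n\times U$. Every trajectory starting in $G$ remains in $G$.

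(A2) Every optimal trajectory starting in $K$ remains in $K$ and lies in $\operatorname{int}K$ for $t\ge1$.

(A3) For every optimal pair $(u,x)$ starting in some neighborhood of $K$, the control takes values in a compact subset of $\operatorname{int}U$, and the linearized system is controllable on every interval $[0,\tau]$, $\tau>0$. That is, no nonzero solution of $\dot\psi=-f_x(x(t),u(t))^*\psi$ satisfies $B(x(t))^*\psi(t)\equiv0$ on $[0,\tau]$.

Under (A1), optimal pairs exist [5], and the value function $V$ is continuous on $G$. The region $K$ may contain several steady states, cycles, or chaotic sets. Controllability holds automatically if $B$ has rank $n$, or if the system is linear and satisfies Kalman's condition.

For $h\in C^\infty(\mathbb R^n)$ put $\|h\|=\sup_x\max\{|h|,|\nabla h|,|D^2h|\}$. Problem $(P_h)$ is problem (P) with the utility $g(x,u)+h(x)$. Its functional and value function are $J_h$ and $V_h$. Let

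$$H(x,p)=\max_{u\in U}\{\langle p,f(x,u)\rangle+g(x,u)\},$$

and let $\hat u(x,p)$ be the unique maximizer. The map $\hat u$ is locally Lipschitz. Both $\hat u$ and $H$ are smooth where $\hat u\in\operatorname{int}U$. In current-value variables, the normal-form maximum principle for $(P_h)$ is the canonical system

$$\dot x=H_p(x,p),\qquad \dot p=\rho p-H_x(x,p)-\nabla h(x),\qquad u=\hat u(x,p). \tag{1.3}$$

We supplement it with the transversality condition

$$|p(t)|\le R\quad\text{for all }t\ge0, \tag{1.4}$$

where $R$ is a sufficiently large constant. For $\psi(t)=e^{-\rho t}p(t)$, it implies both $\psi(t)\to0$ and $\langle\psi(t),x(t)\rangle\to0$.

The general maximum principle of Halkin [10] has no boundary condition at infinity. Aseev and Kryazhimskiy [3] supplied one when the discount dominates the growth of the linearized system: the adjoint variable is then given by a Cauchy-type integral. See [4] and [11] for later developments. The purpose of such a condition is to make the system *complete*, by which we mean that it has exactly one solution for each initial state. The results just cited establish necessity and leave completeness undecided. Without concavity, even the optimal control may fail to be unique. Initial states at which this happens are called Skiba points [18].

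Since a utility function is never known exactly, it is natural to ask when uniqueness and completeness hold *persistently*. We show that a dominating discount is then unavoidable, provided that domination refers to the optimal closed-loop system.

Suppose that $V$ is of class $C^2$ near $K$. By Lemma 3 below, optimal trajectories starting in $K$ are then orbits of the flow $\Phi_t$ of the field $X(x)=H_p(x,\nabla V(x))$. The maximal Lyapunov exponent of this flow is

$$\lambda=\lim_{t\to\infty}\frac1t\ln\max_{x\in K}|D\Phi_t(x)|.$$

The limit exists by submultiplicativity.

**THEOREM 1.** *Let (A1)–(A3) hold. The following statements are equivalent.*

(i) *There are a neighborhood $\Omega$ of $K$ and an $\varepsilon>0$ such that, whenever $\|h\|<\varepsilon$, problem $(P_h)$ has exactly one optimal pair for every $x_0\in\Omega$.*

(ii) *The function $V$ is of class $C^2$ in a neighborhood of $K$, and $\rho>2\lambda$.*

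(iii) *There are a neighborhood of $K$ and a $c>0$ such that*

$$J(x_*,u_*)-J(x,u)\ge c\int_0^\infty e^{-\rho t}\big(|x(t)-x_*(t)|^2+|u(t)-u_*(t)|^2\big)dt \tag{1.5}$$

*for every optimal pair $(u_*,x_*)$ starting in that neighborhood and every admissible pair $(u,x)$ with the same initial state.*

*In (i), it is enough to require uniqueness for a dense set of $h$ in the ball $\|h\|<\varepsilon$.*

Thus, if (ii) fails, Skiba points appear arbitrarily close to $K$ for open sets of arbitrarily small perturbations. If (ii) holds, the problem satisfies the value-loss inequality that is usually derived from strong concavity. Theorem 2 in section 5 gives the corresponding criterion for the completeness of (1.3), (1.4).

The earlier results closest to Theorem 1 go in the direction of sufficiency. Under strong concavity, one has the turnpike theorem of Rockafellar [15] and, in discrete time, the smoothness of the policy function (Santos [17]) and bounds on its dynamic complexity in terms of the discount (Montrucchio [14]). Agrachev and Chittaro [2] and Agrachev [1] obtain a smooth optimal synthesis from curvature conditions by methods of hyperbolic dynamics. For one state variable, Kiseleva and Wagener [12] describe the bifurcations that create Skiba points. Our proof of (ii)⇒(i) is a version of the usual cone argument for normally hyperbolic manifolds [9].

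The main contribution is the implication (i)⇒(ii), in any dimension and for arbitrary optimal dynamics. Its models in dynamical systems are Mañé's theorem that persistent invariant manifolds are normally hyperbolic [13] and the theorems on the creation of conjugate points [6], [16]. Those results do not apply here. We are given only uniqueness of optimal controls, with no smooth invariant manifold, and we may perturb only the state-dependent part of the utility. Also, the absence of conjugate points is not the only issue, as Example 1 shows. We use a reflection of optimal controls to estimate expansion across trajectories and a degree argument at steady states to estimate expansion along them.

**2. Persistence of uniqueness: Examples.** In all three examples $n=m=1$, $G=(-2,2)$, and $K=[-3/2,3/2]$.

*Example 1.* Let $\dot x=x-x^3+u$, $U=[-1,1]$, and $g=-u^2/2$. The unique optimal control is $u=0$, so $V=0$, $X=x-x^3$, and $\lambda=1$. The second variation along every optimal pair is negative definite on every finite interval, so there are no conjugate points.

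Let $\rho>1$. Since $f_x\le1$, Theorem 4 of [3] applies to every $(P_h)$ with $\|h\|<\infty$. For $h=0$ the adjoint equation is $\dot p=(\rho-1+3x^2)p$. Hence (1.4) forces $p=0$, and the system is complete. By Theorem 2, completeness persists if $\rho>2$. For $1<\rho\le2$, Theorem 1 yields open sets of arbitrarily small $h$ for which some initial state has two optimal controls. Both satisfy all the conditions of [3, Theorem 4].

*Example 2.* Keep the same equation, and let $U=[-4,4]$ and $g=-(u+2x)^2/2$. Now $V=0$, $X=-x-x^3$, and $\lambda=-1$. Uniqueness persists for every $\rho>0$, although the open-loop linearization along the optimal trajectory $x=0$ grows like $e^t$.

*Example 3.* Let $\dot x=x-x^3$, $U=[-1,1]$, and $g=-u^2/2$. Statement (i) holds for all $\rho$, while (ii) fails for $\rho\le2$. Thus controllability cannot be omitted from (A3).

**3. Basic constructions.** We write $K^\delta=\{x:\operatorname{dist}(x,K)<\delta\}$. The letter $C$ denotes constants that may change from line to line. We use freely that tails of optimal pairs are optimal and that $|V_h-V_{h'}|\le\rho^{-1}\sup|h-h'|$.

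We also use the following standard *closure property*. Let $h_k\to h$ uniformly, and let $(u_k,x_k)$ be optimal in $(P_{h_k})$ with $x_k(0)\to x_0\in G$. Then a subsequence converges to an optimal pair of $(P_h)$. On bounded intervals, the states converge uniformly and the controls converge weakly in $L^2$. This holds because $f$ is affine in $u$, $g$ is concave in $u$, and the tails of (1.2) are uniformly small.

A solution of (1.3) that generates an optimal pair will be called an *optimal extremal*.

**LEMMA 1.** *There are a compact neighborhood $K_0\subset G$ of $K$, a compact set $U_0\subset\operatorname{int}U$, and $\varepsilon_0,R_0>0$ with the following properties. For $\|h\|<\varepsilon_0$, every optimal pair of $(P_h)$ starting in $K_0$ is generated by an optimal extremal. Every optimal extremal starting in $K_0$ satisfies*

$$|p(t)|\le R_0,\quad \hat u(x(t),p(t))\in U_0\quad(t\ge0),\qquad x(t)\in\operatorname{int}K\quad(t\ge1).$$

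*If $\|h_k\|\to0$, any sequence of such extremals for $(P_{h_k})$ has a subsequence converging locally uniformly to an optimal extremal of (P).*

*Proof.* Take $K_0$ inside the neighborhood in (A3). By (A2) and the closure property, $x(t)\in\operatorname{int}K$ on $[1,2]$ if $K_0$ and $\varepsilon_0$ are small. Passing to tails gives this inclusion for all $t\ge1$.

By [10] (see also [3, Theorem 1]), every optimal pair satisfies the adjoint equation and the maximum condition on $[0,\infty)$ with multipliers $(\psi,\psi^0)$ such that $\psi^0\ge0$ and $|\psi(0)|+\psi^0=1$. Suppose that $\psi^0_k\to0$ along a sequence with $\|h_k\|\to0$ and $x_k(0)\in K_0$. In the limit we get an optimal pair of (P) and a nonzero solution of $\dot\psi=-f_x^*\psi$ such that

$$\int_0^1\langle\psi,B(x)(v-u)\rangle\,dt\le0$$

for all controls $v$. Since $u$ is interior, $B^*\psi=0$ on $[0,1]$, contrary to (A3).

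Hence, for small $\varepsilon_0$, all multipliers are normal and $p(0)=\psi(0)/\psi^0$ is uniformly bounded. Gronwall's inequality bounds $p$ on $[0,1]$, and passing to tails bounds it for $t\ge1$. The convergence statement follows from the Arzelà–Ascoli theorem and the closure property.

Finally, suppose that controls approach $\partial U$ along a sequence with $\|h_k\|\to0$. After time shifts, this happens at times in $[0,1]$. The limit extremal then contradicts (A3). □

**LEMMA 2.** *For each $\tau\in(0,1]$ there are $\varepsilon(\tau),d,C>0$ such that the following holds. Let $\|h\|<\varepsilon(\tau)$, let $(x,p)$ be an optimal extremal of $(P_h)$ starting in $K_0$, and let $|a|+|b|\le d$. Then some admissible pair $(\tilde u,\tilde x)$ on $[0,\tau]$ joins $x(0)+a$ to $x(\tau)+b$ and satisfies $|\tilde u-u|+|\tilde x-x|\le C(|a|+|b|)$. Moreover,*

$$V_h(x(0)+a)\ge V_h(x(0))+\langle p(0),a\rangle-C|a|^2, \tag{3.1}$$

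$$V_h(x(\tau)+b)\le V_h(x(\tau))+\langle p(\tau),b\rangle+C|b|^2. \tag{3.2}$$

*Proof.* By (A3) and the compactness in Lemma 1, the controllability Gramians on $[0,\tau]$ are uniformly positive definite when $\|h\|$ is small. Let $Z$ be the normalized fundamental matrix of $\dot\psi=-f_x^*\psi$. Consider the controls $\tilde u=u+B(x)^*Zc$ with $c\in\mathbb R^n$. They are admissible for small $c$ because $u\in U_0$.

The endpoint has uniformly bounded first and second derivatives in $(a,c)$. Its derivative in $c$ at the origin has a uniformly bounded inverse. The implicit function theorem gives the first assertion.

The adjoint equation and the equality $B^*p+g_u=0$ give

$$\frac d{dt}\big[e^{-\rho t}\langle p,\tilde x-x\rangle\big]+e^{-\rho t}\big[g(\tilde x,\tilde u)+h(\tilde x)-g(x,u)-h(x)\big]=O\big((|a|+|b|)^2\big).$$

So the payoff on $[0,\tau]$ changes by $\langle p(0),a\rangle-e^{-\rho\tau}\langle p(\tau),b\rangle+O((|a|+|b|)^2)$. The dynamic programming principle gives (3.1) when $b=0$ and (3.2) when $a=0$. □

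The next lemma adapts the known fact that $C^1$ solutions of strictly convex Hamilton–Jacobi equations have Lipschitz gradients [8]. We need the estimate to be uniform in $h$.

**LEMMA 3.** *For every neighborhood $\Omega$ of $K$ there are $\delta,L>0$ and $\varepsilon_1\in(0,\varepsilon_0]$, with $\overline{K^{2\delta}}\subset\Omega\cap K_0$, such that the following holds for $\|h\|<\varepsilon_1$.*

(a) *Optimal trajectories of $(P_h)$ starting in $K$ remain in $K^{\delta/2}$.*

(b) *If $(P_h)$ has a unique optimal pair for every initial state in $\Omega$, then $\nabla V_h$ exists and is $L$-Lipschitz on $K^\delta$.*

(c) *If $V_h$ is differentiable at $y\in K_0$, then the optimal extremal starting at $y$ is unique and $p(0)=\nabla V_h(y)$.*

*Proof.* Choose $\delta$ as indicated. Then choose $\tau\le1$ with $\tau\sup_{G\times U}|f|\le\delta$, and take $\varepsilon_1\le\varepsilon(\tau)$. Statement (a) follows, for small $\varepsilon_1$, from Lemma 1 and (A2). Statement (c) follows from (3.1) and uniqueness for the Cauchy problem for (1.3).

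In case (b), the optimal state $\Phi^h_\tau(x)$ at time $\tau$ depends continuously on the initial state $x\in\Omega$, by the closure property. Let $y\in K^\delta$. The map $x\mapsto y+x-\Phi^h_\tau(x)$ sends the closed $\delta$-ball about $y$ into itself. By Brouwer's theorem, $y=\Phi_\tau^h(x)$ for some $x\in K_0$.

Apply (3.2) to the optimal extremal starting at $x$, and apply (3.1) to its tail. We get a vector $P(y)$ with $|P(y)|\le R_0$ and

$$|V_h(y')-V_h(y)-\langle P(y),y'-y\rangle|\le C|y'-y|^2\qquad(|y'-y|\le d).$$

Thus $P=\nabla V_h$. Let $y,y'\in K^\delta$ with $s=|y-y'|\le d/2$, and put $y''=y'+se$ with $|e|=1$. Using the last inequality for $(y,y')$, $(y,y'')$, and $(y',y'')$ gives $|\langle P(y)-P(y'),e\rangle|\le6Cs$. For $s>d/2$, use $|P|\le R_0$. □

Once $\Omega$ is fixed, call $h$ *regular* if $\|h\|<\varepsilon_1$ and the conclusion of (b) holds. For regular $h$, define on $K^\delta$

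$$k_h(x)=\hat u(x,\nabla V_h(x)),\qquad X_h(x)=f(x,k_h(x)).$$

These maps are Lipschitz, uniformly in $h$. Let $\Phi^h_t(y)$ be the optimal trajectory starting at $y\in K^\delta$. While it lies in $K^\delta$, it satisfies $\dot x=X_h(x)$ and $p=\nabla V_h(x)$. Put

$$\ell_h(x,u)=V_h(x(0))-J_h(x,u),$$

$$\Lambda_h(x,u)=g(x,k_h(x))+\langle g_u(x,k_h(x)),u-k_h(x)\rangle-g(x,u).$$

By (A1), $\Lambda_h(x,u)$ lies between two positive constant multiples of $|u-k_h(x)|^2$. We omit the index $h$ when $h=0$.

**LEMMA 4.** *Let $h$ be regular. If an admissible trajectory stays in $K^\delta$ on $[0,S]$, then*

$$\ell_h(x,u)\ge\int_0^Se^{-\rho t}\Lambda_h(x(t),u(t))\,dt, \tag{3.3}$$

*with equality if the tail after $S$ is optimal. For each $S$ there is a $C_S$, independent of $h$, such that every admissible pair with $x(0)\in K$ satisfies*

$$\max_{t\le S}|x(t)-\Phi^h_t(x(0))|^2\le C_S\,\ell_h(x,u). \tag{3.4}$$

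*Proof.* Differentiating the dynamic programming identity along an optimal trajectory gives $\rho V_h=H(x,\nabla V_h)+h$ on $K^\delta$. Since $B^*\nabla V_h=-g_u(x,k_h)$, we obtain along any admissible pair in $K^\delta$

$$-\frac d{dt}\big[e^{-\rho t}V_h(x)\big]-e^{-\rho t}(g+h)=e^{-\rho t}\Lambda_h.$$

Integration proves (3.3) and the equality case.

Gronwall's inequality and (3.3) give (3.4) up to the first exit from $K^\delta$. If an exit occurs before $S$, the deviation at that moment is at least $\delta/2$, by Lemma 3(a). Then $\ell_h$ is bounded below by a positive constant depending on $S$, and (3.4) follows because $G$ is bounded. □

The following is a scalar form of Datko's argument [7].

**LEMMA 5.** *Let $\alpha\ge0$ be continuous. Suppose that $\int_s^\infty\alpha\le C_1\alpha(s)$ for all $s\ge0$, and that $\alpha(t)\le C_2\alpha(s)$ for $s\le t\le s+1$. Then $\alpha(t)\le C_3e^{-t/C_1}\alpha(0)$, where $C_3$ depends only on $C_1$ and $C_2$.*

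*Proof.* The function $I(s)=\int_s^\infty\alpha$ satisfies $\dot I\le-I/C_1$. Hence $I(s)\le C_1e^{-s/C_1}\alpha(0)$. For $t\ge1$ we have $\alpha(t)\le C_2I(t-1)$. □

Let $\Psi_t$ be the flow of (1.3) with $h=0$. It is smooth near the optimal extremals of Lemma 1, and it multiplies the standard symplectic form $\omega$ by $e^{\rho t}$. If $h=0$ is regular, put

$$D=\{y\in K^\delta:\ \Phi_t(y)\in K^\delta\text{ for all }t\ge0\}.$$

This is an open, forward invariant neighborhood of $K$, and $\Phi_1(D)\subset\operatorname{int}K$.

**LEMMA 6.** *Let $h=0$ be regular. Suppose that, for some $\mu<\rho/2$ and all $t\ge0$, the map $\Phi_t$ is $Ce^{\mu t}$-Lipschitz on every ball contained in $\operatorname{int}K$. Then statement (ii) of Theorem 1 holds.*

*Proof.* Fix $x\in D$. Let $E$ be the linear space of those $v\in\mathbb R^{2n}$ for which $|D\Psi_t(x,\nabla V(x))v|=O(e^{\mu t})$. For $v,v'\in E$ we have $e^{\rho t}|\omega(v,v')|=O(e^{2\mu t})$. So $E$ is isotropic, and $\dim E\le n$.

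Let $y_j\ne y_j'$ both tend to $x$. The vectors

$$\big(y_j-y_j',\ \nabla V(y_j)-\nabla V(y_j')\big)/|y_j-y_j'|$$

are bounded. The graph of $\nabla V$ over $D$ is Lipschitz and forward invariant, and $\Phi_t=\Phi_{t-1}\circ\Phi_1$. Hence the hypothesis shows that all their limit points belong to $E$.

Every unit vector of $\mathbb R^n$ is the first component of such a limit point. Therefore $E$ is the graph of a linear map, and $\nabla V$ is strictly differentiable at $x$. This holds at every point of $D$, so $V\in C^2(D)$. The hypothesis also gives $\lambda\le\mu$. □

**4. Persistent uniqueness implies a dominating discount.** In this section we assume uniqueness on $\Omega$ for a dense set of $h$ in the ball $\|h\|<\varepsilon$. We may take $\varepsilon\le\varepsilon_1$. The conclusion of Lemma 3(b) is preserved under uniform limits of value functions. Hence *every $h$ with $\|h\|<\varepsilon$ is regular*.

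Our basic tool compares two perturbations $h_1\le h_2$ from this ball. The function $w=V_{h_2}-V_{h_1}$ is nonnegative, and its gradient is $2L$-Lipschitz on $K^\delta$. For $x\in K$ and $|y-x|<\delta$, it follows that $w(y)+w(2x-y)\le2w(x)+2L|y-x|^2$. Using the optimal pair of $(P_{h_1})$ as a competitor in $(P_{h_2})$, we get

$$\int_0^\infty e^{-\rho t}(h_2-h_1)(\Phi_t^{h_1}(y))\,dt\le w(y)\le2w(x)+2L|y-x|^2. \tag{4.1}$$

We will construct perturbations that reward deviation from a given optimal trajectory while leaving the value at its initial point essentially unchanged. Then (4.1) limits the deviation of neighboring optimal trajectories.

Let $\mathcal E$ be the set of points of $\operatorname{int}K$ at which $\nabla V$ is differentiable. It has full measure by Rademacher's theorem. The identity

$$(\Phi_t(y),\nabla V(\Phi_t(y)))=\Psi_t(y,\nabla V(y))$$

shows that every $\Phi_t$ is differentiable at every $x\in\mathcal E$. As the flow of a Lipschitz field, $\Phi_t$ is open and locally bi-Lipschitz. Hence $D\Phi_t(x)$ is invertible, and the same identity gives $\Phi_t(\mathcal E)\subset\mathcal E$. Also,

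$$D\Phi_t(x)X(x)=X(\Phi_t(x)). \tag{4.2}$$

If $X(x)\ne0$, let $\Pi(x)$ be the orthogonal projection onto $X(x)^\perp$, and put $N_t(x)=\Pi(\Phi_t(x))D\Phi_t(x)$. By (4.2), $N_{t+s}(x)=N_t(\Phi_s(x))N_s(x)$.

**LEMMA 7.** *There are $C$ and $\mu<\rho/2$ such that $|N_t(x_0)|\le Ce^{\mu t}$ for all $t\ge0$ and all $x_0\in\mathcal E$ with $X(x_0)\ne0$.*

*Proof.* Let $(u,x)$ be the optimal pair starting at $x_0$, and fix $T>1$. The curve $x(\cdot)$ is smooth, has nonzero velocity, and is either periodic or injective. In the periodic case, let $\Gamma$ be the closed orbit and let $\zeta\equiv1$. In the injective case, let $\Gamma=x([0,T+1])$, and choose a smooth $\zeta:\mathbb R^n\to[0,1]$ that equals $1$ near $x([1,T])$ and $0$ near the endpoints of $\Gamma$.

Fix a smooth $\eta:[0,\infty)\to[0,2]$ with $\eta(s)=s$ for $s\le1$ and $\eta(s)=0$ for $s\ge4$. Put

$$h_r(y)=a\,r^2\zeta(y)\,\eta\big(\operatorname{dist}(y,\Gamma)^2/r^2\big).$$

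For small $r>0$ this function is smooth. On its support, the squared distance has gradient of norm at most $4r$ and Hessian of norm at most $2+o(1)$. Terms containing derivatives of $\zeta$ tend to zero with $r$. So $\limsup_{r\to0}\|h_r\|\le aC_\eta$, where $C_\eta$ depends only on $\eta$. Take $a=\varepsilon/(2C_\eta)$. This number is independent of $x_0$ and $T$, and $h_r$ is regular for small $r$.

Put $w_r=V_{h_r}-V$. We claim that

$$w_r(x_0)=o(r^2). \tag{4.3}$$

Since $0\le w_r\le2ar^2/\rho$ and $\nabla w_r$ is $2L$-Lipschitz, we have $|\nabla w_r|\le Cr$ on $K^{\delta/2}$. Hence $|k_{h_r}-k|\le Cr$ there. Let $(u_r,x_r)$ be optimal in $(P_{h_r})$ with initial state $x_0$. By Gronwall's inequality, $x_r-x$ and $u_r-u$ are $O(r)$ uniformly on bounded intervals.

Fix $S>0$ and reflect the control by setting $\tilde u_r=2u-u_r$ on $[0,S]$. This control is admissible for small $r$. Let $\tilde x_r$ be its trajectory from $x_0$. After time $S$, continue optimally for (P). The control increments cancel in the linearized equation, so

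$$\tilde x_r-x=-(x_r-x)+O(r^2)\quad\text{on }[0,S]. \tag{4.4}$$

The feedback $k$ is differentiable at each point $x(t)$. Hence, for each $t\le S$,

$$\tilde u_r-k(\tilde x_r)=-(u_r-k(x_r))+o(r),$$

and both differences are uniformly $O(r)$. Up to $O(r^3)$, the corresponding values of $\Lambda$ are the values of the quadratic form $-\frac12g_{uu}(x(t),u(t))$ on these differences. Dominated convergence and (3.3), which is an equality for the reflected pair, give

$$\ell(\tilde x_r,\tilde u_r)\le\ell(x_r,u_r)+o(r^2). \tag{4.5}$$

Next, $h_r(\tilde x_r(t))-h_r(x_r(t))=o(r^2)$ for each $t\le S$. Indeed, if $x(t)\notin\Gamma\cap\operatorname{supp}\zeta$, both terms vanish for small $r$. Otherwise, the assertion follows from (4.4) and the expansion

$$\operatorname{dist}(x(t)+\xi,\Gamma)^2=|\Pi(x(t))\xi|^2+O(|\xi|^3). \tag{4.6}$$

Combining this with (4.5) and the bounds $0\le h_r\le2ar^2$, we find

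$$\ell_{h_r}(\tilde x_r,\tilde u_r)\le o(r^2)+2a\rho^{-1}e^{-\rho S}r^2.$$

So the reflected pair is almost optimal in $(P_{h_r})$. Apply (3.4) to that problem on $[0,S']$, where $S'\le S$. By (4.4), $\tilde x_r-x_r=-2(x_r-x)+O(r^2)$, and therefore

$$\limsup_{r\to0}\ r^{-2}\max_{t\le S'}|x_r(t)-x(t)|^2\le C_{S'}\,a\rho^{-1}e^{-\rho S}.$$

The left-hand side does not depend on $S$. Letting $S\to\infty$ gives $x_r(t)-x(t)=o(r)$ for every $t$. Consequently $h_r(x_r(t))=o(r^2)$ for every $t$, whether or not $x(t)\in\Gamma$. Since

$$w_r(x_0)\le\int_0^\infty e^{-\rho t}h_r(x_r(t))\,dt,$$

dominated convergence proves (4.3).

Now take $e\in\mathbb R^n$ so small that $|D\Phi_t(x_0)e|<1$ on $[0,T]$. Apply (4.1) with $h_1=0$, $h_2=h_r$, $x=x_0$, and $y=x_0+re$. Divide by $r^2$ and let $r\to0$. By (4.3) and (4.6),

$$a\int_1^Te^{-\rho t}|N_t(x_0)e|^2dt\le2L|e|^2.$$

By homogeneity this holds for all $e$. Let $T\to\infty$ and use the uniform Lipschitz bound for the flow on $[0,1]$. We get

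$$\int_0^\infty e^{-\rho t}|N_t(x_0)e|^2dt\le C|e|^2,$$

with $C$ independent of $x_0$. By the cocycle identity, Lemma 5 applies to $\alpha(t)=e^{-\rho t}|N_t(x_0)e|^2$. □

The perturbations just used cannot detect displacement along a trajectory. Such displacement can grow exponentially near steady states, which we treat next.

**LEMMA 8.** *Let $\|h\|<\varepsilon$, and let $z\in\operatorname{int}K$ be a zero of $X_h$. Suppose that, for $y$ near $z$,*

$$\int_0^\infty e^{-\rho t}|\Phi^h_t(y)-z|^2dt\le C|y-z|^2. \tag{4.7}$$

*Let $\mathcal A$ be the Jacobian matrix of (1.3) at $(z,\nabla V_h(z))$. Then $\mathbb R^{2n}=E^s\oplus E^u$, where $E^s$ and $E^u$ are the spectral subspaces of $\mathcal A$ for eigenvalues with real parts below and above $\rho/2$. The map $\nabla V_h$ is differentiable at $z$, and the graph of its derivative is $E^s$. In particular, $DX_h(z)$ is similar to $\mathcal A|_{E^s}$.*

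*Proof.* The matrix $\mathcal A-\frac\rho2I$ is Hamiltonian. Hence $\dim E^s=\dim E^u\le n$.

Let $v$ be a limit point, as $y\to z$, of $(y-z,\nabla V_h(y)-\nabla V_h(z))/|y-z|$. Fatou's lemma, (4.7), and the Lipschitz property of $\nabla V_h$ give $\int_0^\infty e^{-\rho t}|e^{t\mathcal A}v|^2dt<\infty$. Thus $v\in E^s$.

Every unit vector of $\mathbb R^n$ is the first component of such a $v$. So $E^s$ has dimension $n$ and is the graph of a linear map. It contains all the limit points, and the assertions follow. □

**LEMMA 9.** *There are $C$ and $\mu<\rho/2$ such that $|\Phi_t(y)-z|\le Ce^{\mu t}|y-z|$ for all $t\ge0$, all $y\in K$, and all zeros $z\in K$ of $X$.*

*Proof.* By (A2), $z\in\operatorname{int}K$. Put $p_z=\nabla V(z)$ and $u_z=k(z)$. Fix a compactly supported smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $G$, and let $b(y)=\chi(y)|y-z|^2$. We shall prove that

$$V_{ab}(z)=V(z)\quad\text{for }a=c_G\,\varepsilon, \tag{4.8}$$

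where $c_G>0$ depends only on $G$.

We first make the equilibrium nondegenerate. For a symmetric matrix $Q$, put

$$h_1(y)=-\tfrac12\chi(y)\langle Q(y-z),y-z\rangle.$$

The Jacobian matrix of (1.3) with $h=h_1$ at the equilibrium $(z,p_z)$ is

$$\mathcal A_Q=\begin{pmatrix}A&W\\ Q-H_{xx}&\rho I-A^*\end{pmatrix},\qquad A=f_x+B\hat u_x,\quad W=B(-g_{uu})^{-1}B^*.$$

Assumption (A3), applied to the constant pair $(u_z,z)$, implies that

$$B^*\pi=0,\quad f_x^*\pi=s\pi,\quad s\in\mathbb R\quad\Longrightarrow\quad\pi=0. \tag{4.9}$$

Choose $Q$ so that $\mathcal A_Q$ has maximal rank, and suppose that it is singular. Let $(\xi,\pi)$ and $(\pi',\xi')$ be nonzero null vectors of $\mathcal A_Q$ and $\mathcal A_Q^*$. By (4.9) with $s=\rho$ and with $s=0$, we have $\xi\ne0$ and $\xi'\ne0$. The symmetric matrix $M=\xi\xi'^*+\xi'\xi^*$ then satisfies $\langle\xi',M\xi\rangle>0$. Thus the perturbation $Q\mapsto Q+tM$ induces a nonzero map from the kernel of $\mathcal A_Q$ to its cokernel. It therefore increases the rank for small $t\ne0$, a contradiction.

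Hence $\det\mathcal A_Q$ is a nonzero polynomial in $Q$. Given $a>0$, we can choose a positive definite $Q$ with $|Q|\le a$ and $\det\mathcal A_Q\ne0$.

Fix a smooth $\theta:\mathbb R^n\to[0,1]$ that equals $1$ near the origin and vanishes outside the unit ball. For $0<r\le1$, put

$$h_{2,r}(y)=ab(y)+\theta\big((y-z)/r\big)\big(h_1(y)-ab(y)\big).$$

The function $h_1-ab$ vanishes at $z$ together with its gradient. Hence $\|h_1\|$, $\|h_{2,r}\|$, and $\|ab\|$ are at most $C_Ga$, uniformly in $r$ and $z$. Take $c_G=1/(2C_G)$. Then these functions and their convex combinations are regular. Note that $h_{2,r}=h_1$ near $z$, while $h_{2,r}\to ab$ uniformly as $r\to0$.

Since $h_1\le0=h_1(z)$, staying at $z$ is optimal in $(P_{h_1})$. The nonnegative function $V-V_{h_1}$ vanishes at $z$, so $\nabla V_{h_1}(z)=p_z$. Inequality (4.1) for the pair $h_1\le0$ gives (4.7) for $h_1$. By Lemma 8, $DX_{h_1}(z)$ is invertible. Thus $z$ is a zero of $X_{h_1}$ of index $\pm1$.

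Fix $r$, and let $h^s=(1-s)h_1+sh_{2,r}$ for $0\le s\le1$. We claim that some closed ball about $z$ contains no zero of any $X_{h^s}$ other than $z$.

A zero $y$ near $z$ gives an equilibrium $(y,p)$ of (1.3) for $h_1$, with $|p|\le R_0$. Any limit of such equilibria as $y\to z$ is an equilibrium $(z,p)$. Both $\hat u(z,p)$ and $u_z$ maximize $g(z,\cdot)$ on the convex set $\{u\in U:f(z,u)=0\}$, so they coincide. It follows that

$$B^*(p-p_z)=0,\qquad f_x^*(p-p_z)=\rho(p-p_z).$$

By (4.9), $p=p_z$. The equilibrium $(z,p_z)$ is isolated because $\mathcal A_Q$ is invertible. This proves the claim.

The functions $V_{h^s}$ depend continuously on $s$ in the uniform norm and have uniformly Lipschitz gradients. So the fields $X_{h^s}$ form a continuous homotopy on the ball. By invariance of the Brouwer degree, $X_{h_{2,r}}$ has a zero there, and that zero must be $z$.

The optimal trajectory of $(P_{h_{2,r}})$ from $z$ is therefore constant. Since $h_{2,r}(z)=0$, we get $V_{h_{2,r}}(z)\le V(z)$. Letting $r\to0$ and using $b\ge0$ proves (4.8).

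Now (4.1) for the pair $0\le ab$ gives (4.7) for $h=0$ and $|y-z|<\delta$, with the constant $2L/a$. As $K$ is bounded, (4.7) holds for all $y\in K$ with a larger constant independent of $z$. Apply Lemma 5 to $\alpha(t)=e^{-\rho t}|\Phi_t(y)-z|^2$. □

Zeros of $X$ may be degenerate, so $|X(y)|$ need not be comparable to the distance from $y$ to a zero. A further argument is needed to estimate the speed.

**LEMMA 10.** *There are $C$ and $\mu<\rho/2$ such that $|X(\Phi_t(y))|\le Ce^{\mu t}|X(y)|$ for all $y\in K$ and $t\ge0$.*

*Proof.* Let $F$ be the vector field in (1.3) for $h=0$, and put $v(y)=F(y,\nabla V(y))$. Since $p=\nabla V(x)$ along optimal trajectories,

$$|X(y)|\le|v(y)|\le(1+L)|X(y)|.$$

The function $t\mapsto v(\Phi_t(y))$ solves the variational equation of (1.3).

Let $z\in K$ be a zero of $X$. By Lemma 9, Lemma 8 applies at $z$ with $h=0$. Suppose that $y_j\to z$, $X(y_j)\ne0$, and $v(y_j)/|X(y_j)|\to\bar v$. We claim that $\bar v\in E^s$.

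Choose inner products on $E^s$ and $E^u$ such that, for some $\gamma>0$,

$$\langle\mathcal Av^s,v^s\rangle\le(\rho/2-\gamma)|v^s|^2,\qquad\langle\mathcal Av^u,v^u\rangle\ge(\rho/2+\gamma)|v^u|^2.$$

Suppose that $\bar v^u\ne0$, and choose $\kappa$ with $|\bar v^s|<\kappa|\bar v^u|$. Near $z$, the matrix $DF(y,\nabla V(y))$ is close to $\mathcal A$. Hence there is a $d_0>0$ such that, while a trajectory stays within $d_0$ of $z$, its variational equation preserves the cone $|v^s|\le\kappa|v^u|$, and in that cone $\frac d{dt}|v^u|\ge\frac\rho2|v^u|$.

Fix $d\le d_0$. The function $v$ is bounded on $K$. So, for large $j$, the trajectory from $y_j$ reaches the sphere $|y-z|=d$ at a first time $t_j$. Exponential growth gives

$$d-|y_j-z|\le\int_0^{t_j}|X(\Phi_t(y_j))|\,dt\le C\,|v^u(\Phi_{t_j}(y_j))|,$$

where $C$ is independent of $d$ and $j$. On the other hand,

$$v(y)=\mathcal A\big(y-z,\nabla V(y)-\nabla V(z)\big)+O(|y-z|^2),$$

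and the graph of $\nabla V$ is tangent to $E^s$ at $z$. Thus $|v^u(y)|=o(|y-z|)$. Letting $j\to\infty$ and then $d\to0$ gives a contradiction. The claim is proved.

For every fixed $T$, the vectors $X(\Phi_T(y_j))/|X(y_j)|$ converge to the first component of $e^{T\mathcal A}\bar v$. By the claim, this component is $D\Phi_T(z)\xi$ for a unit vector $\xi$. By Lemma 9, we can choose $\mu\in(0,\rho/2)$ and $T>0$ so that $|D\Phi_T(z)|\le\frac12e^{\mu T}$ at all zeros $z\in K$. Compactness now gives a $\sigma>0$ such that

$$|X(\Phi_T(y))|\le e^{\mu T}|X(y)|\quad\text{whenever }y\in K,\ |X(y)|\le\sigma.$$

If $X$ has no zeros in $K$, this holds vacuously for small $\sigma$.

Iterate this inequality until the first time $jT$ at which the speed exceeds $\sigma$, if there is one. From then on, the speed is at most

$$\max_K|X|\le\sigma^{-1}\max_K|X|\;e^{\mu jT}|X(y)|.$$

Gronwall's inequality handles the intermediate times. □

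*Proof of* (i)⇒(ii) *in Theorem 1.* Take one $\mu\in(0,\rho/2)$ that serves in Lemmas 7, 9, and 10. Let $x\in\mathcal E$. If $X(x)=0$, Lemma 9 gives $|D\Phi_t(x)|\le Ce^{\mu t}$.

Otherwise, put $x_i=\Phi_i(x)$, take a unit vector $e$, and define

$$\tau_0=(I-\Pi(x))e,\qquad\tau_i=(I-\Pi(x_i))D\Phi_1(x_{i-1})N_{i-1}(x)e\quad(i\ge1).$$

By induction,

$$D\Phi_j(x)e=N_j(x)e+\sum_{i=0}^jD\Phi_{j-i}(x_i)\tau_i.$$

Lemma 7 gives $|\tau_i|\le Ce^{\mu i}$. Each $\tau_i$ is parallel to $X(x_i)$, so (4.2) and Lemma 10 give $|D\Phi_{j-i}(x_i)\tau_i|\le Ce^{\mu j}$.

Thus $|D\Phi_t|\le C(1+t)e^{\mu t}$ almost everywhere in $\operatorname{int}K$. Since $\Phi_t$ is Lipschitz, the same quantity bounds its Lipschitz constant on balls in $\operatorname{int}K$. Increase $\mu$ slightly and apply Lemma 6. Only the dense-set version of (i) was used. □

The argument at steady states also gives a turnpike estimate in which persistent uniqueness takes the place of concavity.

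**COROLLARY 1.** *Let (A1)–(A3) and statement (i) hold, and let $K$ be convex. Let $\varepsilon\le\varepsilon_1$ and $L$ be the constants fixed in this section. Then $K$ contains an optimal steady state $z$, and*

$$|\Phi_t(x_0)-z|\le C\exp\Big[\frac12\Big(\rho-\frac{c_G\varepsilon}L\Big)t\Big]\,|x_0-z|\qquad(x_0\in K,\ t\ge0).$$

*In particular, if $\rho<c_G\varepsilon/L$, all optimal trajectories starting in $K$ converge exponentially to $z$.*

*Proof.* Every $\Phi_t$ has a fixed point in $K$ by Brouwer's theorem. A limit of these points as $t\to0$ is a zero $z$ of $X$.

By (4.8), the nonnegative function $w=V_{ab}-V$ vanishes at $z$. So $\nabla w(z)=0$, and the convexity of $K$ gives $w(y)\le L|y-z|^2$ on $K$. The first inequality in (4.1), which holds for every $y\in K$, yields (4.7) on $K$ with the constant $L/a$. Apply Lemma 5. □

**5. Case of a discount dominating the optimal flow.** Assume (ii). Apply Lemma 3 with a neighborhood $\Omega\subset K_0$ on which $V$ is of class $C^2$. Parts (c) and (b) show that $h=0$ is regular. We use the coordinates $(x,q)$, where $q=p-\nabla V(x)$.

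Let $\mathcal T_h$ be the time-$S$ map of (1.3) in these coordinates. It is of class $C^1$ near $K\times\{0\}$, and $\mathcal T_h\to\mathcal T_0$ in $C^1$ there as $\|h\|\to0$. The map $\mathcal T_0$ preserves $\{q=0\}$. It multiplies $\omega$ by $e^{\rho S}$, since the change of coordinates is symplectic. Therefore

$$D\mathcal T_0(x,0)=\begin{pmatrix}Y&Z\\0&e^{\rho S}(Y^*)^{-1}\end{pmatrix},\qquad Y=D\Phi_S(x), \tag{5.1}$$

where $Z$ is bounded on $K$.

**LEMMA 11.** *Under (ii), there are $S\ge1$ and $\sigma,\varepsilon>0$ with the following property. Let $\|h\|<\varepsilon$. Two solutions of (1.3) with the same initial state $x(0)$ coincide if both satisfy*

$$\operatorname{dist}(x(jS),K)\le\sigma,\qquad|q(jS)|\le\sigma\qquad(j=0,1,\dots). \tag{5.2}$$

*Proof.* Choose $S\ge1$ so large that $M=e^{\rho S/2}/4\ge1$ and $|Y|\le M$ on $K$. Choose $\kappa>0$ with $|Z|\le\kappa M$. If $|\Delta x|\le\kappa|\Delta q|$, the image of $(\Delta x,\Delta q)$ under (5.1) satisfies

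$$|\Delta x'|\le2\kappa M|\Delta q|,\qquad|\Delta q'|\ge16M|\Delta q|.$$

Consider two points that obey the bounds in (5.2) and whose difference lies in this cone. The segment joining them lies within $O(\sigma)$ of a single point of $K\times\{0\}$. For small $\sigma$ and $\varepsilon$, the difference of their images under $\mathcal T_h$ therefore satisfies

$$|\Delta x'|\le4\kappa M|\Delta q|,\qquad|\Delta q'|\ge8M|\Delta q|.$$

It again lies in the cone.

The difference of our two solutions starts in the cone. Hence $2\sigma\ge|\Delta q(jS)|\ge8^j|\Delta q(0)|$ for all $j$, and $\Delta q(0)=0$. □

*End of the proof of Theorem 1.* We first prove (ii)⇒(i). By Lemma 3(c), optimal extremals of (P) starting in $K$ have $q=0$. By the compactness in Lemma 1, if $\|h\|$ and $\operatorname{dist}(x_0,K)$ are small, every optimal extremal of $(P_h)$ satisfies (5.2) for $j=0$. Since $x(jS)\in K$ for $j\ge1$, the same assertion applies to its tails. Lemma 11 gives uniqueness.

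Next we prove (ii)⇒(iii). Fix $\mu\in(\lambda,\rho/2)$. Then $|D\Phi_t|\le Ce^{\mu t}$ on $D$. Let $x_0$ range over a compact neighborhood of $K$ contained in $D$. The corresponding optimal trajectories remain at a distance at least $d_0>0$ from the complement of $D$.

Let $(u,x)$ be any admissible pair starting at $x_0$, and let $\vartheta\le\infty$ be its first exit time from $D$. Put $v=u-k(x)$ on $[0,\vartheta)$. Differentiating $s\mapsto\Phi_{t-s}(x(s))$ gives

$$|x(t)-x_*(t)|\le C\int_0^te^{\mu(t-s)}|v(s)|\,ds\qquad(t<\vartheta). \tag{5.3}$$

Multiply by $e^{-\rho t/2}$. The kernel $e^{(\mu-\rho/2)t}$ belongs to both $L^1(0,\infty)$ and $L^2(0,\infty)$. Young's inequality and (3.3) yield

$$\int_0^\vartheta e^{-\rho t}|x-x_*|^2dt+\sup_{t<\vartheta}e^{-\rho t}|x-x_*|^2\le C\int_0^\vartheta e^{-\rho t}|v|^2dt\le C\ell(x,u).$$

Also, $|u-u_*|\le|v|+C|x-x_*|$ before $\vartheta$. This bounds the part of the integral in (1.5) over $[0,\vartheta)$. If $\vartheta<\infty$, the supremum term gives $d_0^2e^{-\rho\vartheta}\le C\ell(x,u)$. The rest of the integral is at most $Ce^{-\rho\vartheta}$, because $G$ and $U$ are bounded. This proves (iii).

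Finally, assume (iii). Optimal pairs are then unique near $K$, so $h=0$ is regular for a suitable $\Omega$. Let $x,y\in K$ be close. By Lemma 2, we can steer $x$ to $\Phi_1(y)$ in unit time with a pair that differs from the optimal one by $O(|y-x|)$. Continue optimally from $\Phi_1(y)$. By the equality case of (3.3), the loss is $O(|y-x|^2)$. Inequality (1.5), together with Gronwall's inequality on $[0,1]$, gives

$$\int_0^\infty e^{-\rho t}|\Phi_t(y)-\Phi_t(x)|^2dt\le C|y-x|^2.$$

With a larger $C$, this holds for all $x,y\in K$. Lemmas 5 and 6 give (ii). □

We now return to the transversality condition. Fix $R\ge R_0$. By Lemma 1, relations (1.3), (1.4) are necessary for optimality when $x_0\in K_0$ and $\|h\|<\varepsilon_0$. If they are complete, they are also sufficient.

**THEOREM 2.** *Let (A1)–(A3) hold, and let $R\ge R_0$. The following statements are equivalent.*

(a) *There are a neighborhood $\Omega$ of $K$ and an $\varepsilon>0$ such that system (1.3), (1.4) has exactly one solution with $x(0)=x_0$ whenever $x_0\in\Omega$ and $\|h\|<\varepsilon$.*

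(b) *For $h=0$, system (1.3), (1.4) has exactly one solution for every $x_0\in K$; the function $V$ is of class $C^2$ near $K$; and $\rho>2\lambda$.*

*Proof.* Assume (a), and shrink $\Omega$ and $\varepsilon$ so that Lemma 1 applies. Every optimal pair comes from a solution of (1.3), (1.4), so it is unique. Theorem 1 gives (b).

Assume (b). Solutions exist by Lemma 1. Consider solutions of (1.3), (1.4) with $\|h_k\|\to0$ and $\operatorname{dist}(x_k(0),K)\to0$. A subsequence converges locally uniformly to a solution for $h=0$ starting in $K$. By (b), the limit is the optimal extremal. So it has $q(0)=0$ and $x(S)\in\operatorname{int}K$.

Consequently, for small $\|h\|$, every solution starting near $K$ satisfies (5.2) for $j=0$ and has $x(S)\in K$. Condition (1.4) is inherited by tails, so (5.2) holds for all $j$. Lemma 11 gives (a). □

Theorem 2 applies directly to the conditions of [3]. Suppose that the open-loop fundamental matrices satisfy $|Y(s)Y(t)^{-1}|\le Ce^{\lambda_0(s-t)}$ for $s\ge t$, uniformly over admissible pairs, with $\lambda_0<\rho$. The Cauchy-type formula of [3] reads

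$$p(t)=\int_t^\infty e^{-\rho(s-t)}\big[Y(s)Y(t)^{-1}\big]^*\big(g_x(x(s),u(s))+\nabla h(x(s))\big)ds.$$

It implies (1.4) for large $R$ and small $\|h\|$. Conversely, a bounded solution of the adjoint equation along a given pair is unique. Indeed, for the difference $\Delta p$ of two such solutions, $e^{-\rho t}Y(t)^*\Delta p(t)$ is constant and tends to zero. Thus (1.4) may be replaced by this formula in Theorem 2.

The finite-horizon approximations in [3] contain a penalty built from the unknown optimal control. Under persistent uniqueness, no penalty is needed. Let $(P_T)$ be problem (P) with the integral restricted to $[0,T]$ and a free terminal state.

**COROLLARY 2.** *Let (A1)–(A3) and one of the statements of Theorem 1 hold, and let $\rho/2<\gamma<\rho-\lambda$. There is a $C$ such that, for all $T>0$ and $x_0\in K$, every optimal extremal $(x_T,p_T)$ of $(P_T)$ with $p_T(T)=0$ satisfies*

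$$|x_T(t)-x_*(t)|+|p_T(t)-p_*(t)|\le Ce^{-\gamma(T-t)}\qquad(0\le t\le T).$$

*Here $(x_*,p_*)$ is the optimal extremal of (P) starting at $x_0$.*

*Proof.* Choose $S\ge1$ with $|D\Phi_S|\le\frac12e^{(\rho-\gamma)S}$ on $K$. By (5.1) and the invariance of $\{q=0\}$, there is a $\sigma>0$ with the following property. A solution of (1.3) with $h=0$, $x(0)\in K$, and $|q(0)|\le\sigma$ satisfies

$$x(S)\in K,\qquad|q(S)|\ge e^{\gamma S}|q(0)|,$$

and on $[0,S]$ it satisfies $x(t)\in D$ and $|q(t)|\le C|q(0)|$.

As $T\to\infty$, limits of optimal pairs of $(P_T)$ are optimal in (P). The proof of Lemma 1 therefore applies to these pairs as well. It gives a $T_1\ge S$ such that $|q_T(0)|\le\sigma$ whenever $T\ge T_1$ and $x_0\in K$.

Apply this to successive tails. We obtain $x_T(jS)\in K$ and $|q_T(jS)|\le\sigma$ as long as $jS\le T-T_1$. Iterating the expansion inequality backward gives $|q_T(t)|\le Ce^{-\gamma(T-t)}$ for $t\le T-T_1$.

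Since $|u_T-k(x_T)|\le C|q_T|$ and $\gamma>\mu$, inequality (5.3) gives the same bound for $x_T-x_*$. The bound for the adjoint variables follows from

$$p_T-p_*=q_T+\nabla V(x_T)-\nabla V(x_*).$$

On the remaining interval, whose length is at most $T_1$, all these quantities are uniformly bounded because $p_T(T)=0$. □

The perturbations in section 4 are smooth, but their smallness is controlled only in the $C^2$ norm. We do not know whether (i) implies (ii) if persistence is required only in a $C^k$ norm with $k>2$. Problems whose optimal controls reach the boundary of $U$ are also not covered.
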